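# Termination of Coalition Dynamics in Sequential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games on finite trees, with finitely many players and outcomes and irreflexive preferences, in which coalitions repeatedly and lazily update their strategies to the benefit of all their members. Brihaye, Geeraerts, Hallet and Le Roux asked which preferences make this dynamics terminate in every game, and answered for two players with strict weak orders and for strict linear orders. We give a necessary and sufficient condition in general, decidable in polynomial time. When it holds, runs have length $O(\ell^{n-1})$ for $n$ players, $\ell$ leaves and a fixed set of outcomes, and the exponent is optimal. For strict weak orders and any number of players, the condition is the absence of three patterns on at most four outcomes. We also show that layerability, which had been stated as a sufficient condition, is not sufficient with four players. Finally, we characterise the preferences for which every game has a Strong Nash Equilibrium. This property is strictly weaker than termination, and no finite list of forbidden patterns describes it.

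## 1 Introduction

An equilibrium is a more convincing prediction when the players can reach it by trial and improvement. In a sequential game, a natural rule is *lazy improvement*: a player changes strategy only to obtain a better outcome, and only at nodes that the new play visits. If the players move one at a time and their preferences are acyclic, this process always stops, at a Nash Equilibrium [7, 10].

Brihaye, Geeraerts, Hallet and Le Roux [3] let several players move together, provided that each of them gains. The resulting *$\{I,L\}$-Dynamics* can stop only at Strong Nash Equilibria (SNEs), but it may run forever, even with two players and three outcomes. For given preferences, two properties are therefore of interest:

- **(T)** the $\{I,L\}$-Dynamics terminates in every game;
- **(S)** every game has an SNE.

For strict weak orders, the main result of [3] on coalitions (Theorem 15) states that

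$$\text{can be layered}\ \Rightarrow\ \text{(T)}\ \Rightarrow\ \text{(S)}\ \Rightarrow\ \text{out of pattern},$$

and that the first and last implications cannot be reversed. It yields an equivalence for two players and for strict linear orders. Outside these cases it characterises neither (T) nor (S), and it does not say whether they differ.

**Contribution.** We characterise both properties. Throughout, the sets of players and outcomes are finite and the preferences are irreflexive.

- In Section 3 we prove that (T) holds exactly when the preferences contain no *knot*, a configuration that can be detected in polynomial time. Without knots, runs have polynomial length for a fixed number $n$ of players, and we determine the worst-case degree, $n-1$.
- In Section 4 we prove that, for strict weak orders, (T) is equivalent to the absence of three explicit patterns. This also corrects the first implication above: we exhibit four players whose preferences can be layered but fail (T).
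- In Section 5 we characterise (S) by a knockout game played on the outcomes. We deduce that (S) does not imply (T), and that (S) has no description by finitely many patterns.

| Property | Preferences | Necessary and sufficient condition | Reference |
|---|---|---|---|
| (T), (S) | strict linear orders, or two strict weak orders | out of pattern | [3] |
| (T) | irreflexive | no knot | Theorem 2 |
| (T) | strict weak orders | none of $\Pi_1,\Pi_2,\Pi_3$ | Theorem 10 |
| (S) | irreflexive | Defender wins the knockout game | Theorem 14 |

**Related works.** The closest work is [3]. A longer version appeared as [4]; our comparisons and our correction refer to the text of [3], and we have not checked them against the full text of [4]. Lazy improvement is due to Kukushkin [7]; see [11] for a recent account. Le Roux and Pauly [10] bounded its length by counting the outcomes that each player avoids, and our Lemma 3 is their argument applied to groups of players. Forbidden patterns and layers come from [8, 9]. Dynamics on graphs are studied in [5]. Our repeated decomposition into strongly connected components resembles the analysis of vector addition systems in [2]. Lemma 12 is in the spirit of Seinsche's theorem on graphs without an induced path on four vertices [12].

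## 2 Preliminaries

**Sequential games.** We fix a set $N$ of $n\ge1$ players, a finite non-empty set $O$ of outcomes, and an irreflexive relation $\prec_i$ on $O$ for each player $i$. We read $x\prec_i y$ as "$i$ prefers $y$ to $x$", and we let
$$W(x,y)=\{i\in N\mid x\prec_i y\}.$$
A *game* is a finite rooted tree, possibly a single leaf, in which each inner node $h$ has an owner $d(h)\in N$ and each leaf $z$ has an outcome $p(z)\in O$. Several leaves may have the same outcome. A *profile* $s$ selects a child $s(h)$ of every inner node $h$. Its *play* is the branch that it follows from the root. We write $\langle s\rangle$ for the outcome of this play, and $\langle s|_h\rangle$ for the outcome reached from $h$.

**Equilibria.** For a leaf $z$, let $D_s(z)$ be the set of owners of the nodes at which $s$ departs from the branch leading to $z$. A coalition can redirect the play to $z$ exactly when it contains $D_s(z)$. Thus $s$ is an *SNE* in the sense of Aumann [1] iff no leaf $z$ satisfies $\emptyset\ne D_s(z)\subseteq W(\langle s\rangle,p(z))$.

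**Dynamics.** A pair of profiles $(s,s')$ is *lazy* if every node where they differ lies on the play of $s'$. It is an *update* of the $\{I,L\}$-Dynamics if, in addition, $s\ne s'$ and the owners of these nodes all belong to $W(\langle s\rangle,\langle s'\rangle)$. A *run* is a sequence of profiles, each obtained from the preceding one by an update. The dynamics *terminates* in a game if there is no infinite run. The profiles without an update are the SNEs, so (T) implies (S).

**Orders.** A *strict weak order* is a strict partial order whose incomparability relation $\sim$ is transitive. A *win/lose* player has a winning set of outcomes, prefers its elements to all other outcomes, and is otherwise indifferent. We recall two notions from [3].

Strict weak orders are *out of pattern* if no two players $i,j$ exhibit either of the following:

- the *main pattern*: $x\prec_i y\prec_i z$ and $y\prec_j z\prec_j x$;
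- the *secondary pattern*: $w\prec_i x\prec_i y\prec_i z$ and $x\sim_j z\prec_j w\sim_j y$.

They *can be layered* if $O$ has a partition into totally ordered layers with two properties. First, no player prefers an outcome to one in a higher layer. Second, within a layer, no two players $i,j$ both agree on a pair ($x\prec_i y$ and $x\prec_j y$) and disagree on a pair ($w\prec_i z$ and $z\prec_j w$).

## 3 Termination for arbitrary preferences

An *improvement edge* is a pair $e=(x,y)$ of outcomes with $W(e)\ne\emptyset$. We regard a set $E$ of improvement edges as a directed graph on their endpoints. We call it *connected* if the underlying undirected graph is connected.

**Definition 1.** The *teams* of $E$ are the classes of the finest partition of $N$ in which each set $W(e)$, $e\in E$, lies within one class. For a team $P$, let $E_P=\{e\in E\mid W(e)\subseteq P\}$. An edge of $E_P$ is *recurrent* in $E$ if it lies on a directed cycle of $E_P$. A *knot* is a non-empty connected set of improvement edges, all of which are recurrent in it.

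For instance, the main pattern gives the cycle $x\to y\to z\to x$. Its three edges benefit $i$, both $i$ and $j$, and $j$ respectively. They belong to one team and form a knot.

**Theorem 2.** *For irreflexive preferences, the following are equivalent:*

1. *The $\{I,L\}$-Dynamics terminates in all games.*
2. *There is no knot.*
3. *In every game with $\ell$ leaves, every run has fewer than $|O|^n\ell^{n-1}$ updates.*

*These conditions can be decided in time polynomial in $n$ and $|O|$.*

We first bound the length of runs in the absence of knots (Proposition 4). We then turn an arbitrary knot into a game with an infinite run (Proposition 8), which is the harder direction.

### 3.1 Bounding the runs

Given functions $\varphi_i:O\to\mathbb R$ for $i\in N$, let
$$\Phi(s)=\sum_{h\text{ inner}}\ \ \sum_{\substack{g\text{ child of }h\\ g\ne s(h)}}\varphi_{d(h)}(\langle s|_g\rangle).$$
In a game with $\ell$ leaves, this sum has $\ell-1$ terms.

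**Lemma 3** (after [10]). *Let $(s,s')$ be lazy, and assume that $\varphi_i=\varphi$ for every player $i$ who changes strategy. Then $\Phi(s')-\Phi(s)=\varphi(\langle s\rangle)-\varphi(\langle s'\rangle)$.*

*Proof.* Perform the changes one at a time, from the root downwards. Each takes place at a node $h$ of the current play. It affects the outcome reached from $g$ only if $g$ is $h$ or an ancestor of $h$, and no such $g$ is an unselected child. So its only effect on $\Phi$ is that the old selected child of $h$ replaces the new one in the sum. This adds $\varphi$ of the old outcome and subtracts $\varphi$ of the new one. The differences telescope. ∎

**Proposition 4.** *If there is no knot, every run in a game with $\ell$ leaves contains at most $|O|^n\ell^{n-1}$ profiles.*

*Proof.* Call a run an *$E$-run* if $(\langle s\rangle,\langle s'\rangle)\in E$ for each of its updates $(s,s')$. We claim that, if $E$ is non-empty, connected and has $\kappa$ teams, then an $E$-run contains at most $(|O|\ell)^{n-\kappa+1}$ profiles. We use downward induction on $\kappa\le n$.

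For each team $P$, number the strongly connected components of $(O,E_P)$ in topological order. This gives $\varphi_P:O\to\{0,\dots,|O|-1\}$, which is constant along the recurrent edges of $E_P$ and increases along its other edges. Put $\varphi_i=\varphi_P$ for $i\in P$. By Lemma 3, $\Phi$ never increases during an $E$-run, and it decreases at each update along a non-recurrent edge. There are thus at most $(|O|-1)(\ell-1)$ such updates. They cut the run into at most $|O|\ell$ segments.

A segment with more than one profile is an $E'$-run, where $E'$ is a connected component of the set of recurrent edges of $E$. The teams of $E'$ refine those of $E$. If they were the same, each edge of $E'$ would be recurrent in $E'$, because a cycle witnessing its recurrence in $E$ lies in $E'$. Then $E'$ would be a knot. Hence $E'$ has more than $\kappa$ teams, which is impossible when $\kappa=n$. In all cases a segment contains at most $(|O|\ell)^{n-\kappa}$ profiles, and the claim follows.

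Now take any run with at least one update, and let $E$ be the set of edges that it uses. If $\kappa\ge2$, the claim suffices. If $\kappa=1$, then $\varphi_N(\langle s\rangle)$ never decreases, and it increases along each non-recurrent edge. There are then at most $|O|$ segments, each with at most $(|O|\ell)^{n-1}$ profiles. ∎

### 3.2 From knots to infinite runs

**Playable words.** Let $X$ be a finite alphabet in which each letter $t$ carries a non-empty coalition $W_t$ and an outcome $x_t$. Two letters are *linked* if their coalitions meet.

A non-empty word $w$ is *playable* if some game has an infinite sequence of profiles $s^0,s^1,\dots$ with the following property. If $t$ is the $j$-th letter of $www\cdots$, then $(s^{j-1},s^j)$ is lazy, only players of $W_t$ change strategy (possibly none), and $\langle s^j\rangle=x_t$.

Playability is invariant under rotation, so we read words cyclically. A *factor* of a cyclic word is a factor of one of its rotations. We will use two immediate facts:

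- A word whose letters all carry the same outcome is playable, in a game with one leaf.
- If $w$ is playable and $W_t\subseteq W(x_u,x_t)$ whenever $t$ follows $u$ in $w$, then $s^1,s^2,\dots$ is an infinite run.

**Lemma 5.** *Let $i$ be a player. Cut finitely many playable cyclic words into blocks, each beginning with a letter $t$ such that $i\in W_t$. Then any word $w$ obtained by concatenating all these blocks, in any order, is playable.*

*Proof.* We distinguish different occurrences of the same block. Let $\pi(B)$ be the block that follows $B$ in its original word; $\pi$ is a permutation of the blocks. For each $B$, take a separate game $G_B$ with a sequence of profiles that plays $B\,\pi(B)\,\pi^2(B)\cdots$. Join these games under a new root owned by $i$.

In round $k=0,1,\dots$, go through the blocks in the order of $w$, and play each block $B$ in the subgame $G_{\pi^{-k}(B)}$. It is indeed the next block due in that subgame. At the first letter of $B$, also direct the root to that subgame, which is allowed because $i$ belongs to the coalition of this letter. All changed nodes lie on the new play, and the outcomes are the required ones. ∎

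**Frequencies.** We will apply Lemma 5 repeatedly, keeping track of how often each letter follows each other letter. A *family* is a finite multiset $F$ of cyclic words. Let $n_F(u,t)$ be the number of times that $t$ follows $u$ in its members.

By a *matrix* we mean a doubly stochastic rational matrix $M$ indexed by $X\times X$. Its graph $\Gamma(M)$ has an edge $u\to t$ when $M(u,t)>0$. As $M$ is a circulation, every edge lies on a cycle, so the connected components of $\Gamma(M)$ are strongly connected.

We call $M$ *realisable* if, for every finite walk $v$ of $\Gamma(M)$, there is a family $F$ of playable words such that $n_F=kM$ for some $k>0$ and $v$ is a factor of a member of $F$. By taking unions of families, we may then require finitely many given walks to occur in distinct members. We may also replace $k$ by any of its multiples.

We say that $M'$ is obtained from $M$ by an *exchange* if the two matrices differ only in two columns $t,t'$, where $t$ and $t'$ are linked and lie in the same component of $\Gamma(M)$. The sum of these two columns is then the same in $M$ and in $M'$.

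**Lemma 6.** *If $M'$ is obtained from $M$ by an exchange and $M'$ is realisable, then $M$ is realisable.*

*Proof.* Let $v$ be a walk of $\Gamma(M)$. Choose a closed walk $\gamma$ of $\Gamma(M)$ through $t$ and $t'$. If $v$ lies in their component, choose $\gamma$ so that it contains $v$ as a factor, and contains both $t$ and $t'$ outside this factor. Otherwise $v$ avoids $t$ and $t'$, and is a walk of $\Gamma(M')$.

Cut $\gamma$ into blocks before every occurrence of $t$ or $t'$. Each block is a walk of $\Gamma(M')$. Its last letter $u$ satisfies
$$M'(u,t)+M'(u,t')=M(u,t)+M(u,t')>0,$$
so the block can be extended by $t$ or $t'$ in $\Gamma(M')$. Take a family $F'$ of playable words with $n_{F'}=kM'$ that contains these extended blocks in distinct members. If $v$ lies in another component, require $F'$ to contain $v$ as well. Choose $k$ so that $R=kM-n_{\{\gamma\}}$ has non-negative integer entries.

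Cut the members of $F'$ before every occurrence of $t$ or $t'$, leaving aside the members that contain neither. The resulting blocks include those of $\gamma$, which we reassemble into $\gamma$. Among the remaining blocks, $R(u,t)+R(u,t')$ end with $u$, and $\sum_uR(u,\tau)$ begin with $\tau$, for $\tau\in\{t,t'\}$. We can therefore chain them into cyclic words with exactly $R(u,\tau)$ junctions $u\tau$.

Rotate each of these words so that it begins with some $\tau\in\{t,t'\}$, and insert it into $\gamma$ just before an occurrence of $\tau$ outside $v$. This does not alter the total count of any pair of consecutive letters. We obtain a single word $w$ made of all the blocks. It is playable by Lemma 5, applied to a player of $W_t\cap W_{t'}$.

Let $F$ consist of $w$ and the members left aside. In columns $t$ and $t'$, we have $n_F=kM$ by construction. In the other columns, $n_F=kM'=kM$. Finally, $v$ is a factor of a member of $F$: either it was preserved in $\gamma$, or it avoids $t$ and $t'$ and was never cut. ∎

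For a permutation $\rho$ of $X$, let $M_\rho$ be the matrix with $M_\rho(\rho(t),t)=1$ for all $t$. We call a set of letters *link-connected* if the graph of linked pairs is connected on it.

**Lemma 7.** *Let $X=\mathbb Z/m\mathbb Z$ and $\sigma(t)=t-1$. Let $X$ be partitioned into link-connected sets, and let $\rho$ be a permutation with $\rho(Y)=\sigma(Y)$ for each part $Y$. Then a finite sequence of exchanges leads from $M_\sigma$ to $M_\rho$.*

*Proof.* Call a link-connected set $Y$ *full* if each of its columns has support exactly $\rho(Y)$. Replacing two linked columns by their average deletes no edge, so the graph stays strongly connected. It also replaces their supports by the union of these supports. Starting from $M_\sigma$, finitely many such exchanges within the parts make every part full.

If $\{a\}$ is full, column $a$ is already that of $M_\rho$. Let $Y$ be full with $|Y|\ge2$. It suffices to show that, for some $a\in Y$, exchanges within $Y$ make both $\{a\}$ and $Y\setminus\{a\}$ full.

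Take a spanning tree of linked pairs in $Y$. Root it at a leaf $a$, let $b$ be the only child of $a$, and put $r=\rho(a)$. The columns of $Y$ have total mass $|Y|$, so they contain all the mass of the rows in $\rho(Y)$. In particular, row $r$ sums to $1$ over $Y$, and its entry in column $a$ is positive.

Process each $t\in Y\setminus\{a\}$ after its descendants. Let $t'$ be its parent. Write the current sum of columns $t$ and $t'$ as $\mu e_r+\omega$, where $e_r$ is the unit vector at $r$ and $\omega(r)=0$. Replace columns $t$ and $t'$ respectively by
$$\frac{\omega}{2-\mu}\qquad\text{and}\qquad\mu e_r+\frac{1-\mu}{2-\mu}\,\omega .$$
Both have mass $1$, and their sum is unchanged.

For $t\ne b$, column $a$ is untouched and $\mu<1$, so both columns remain positive on $\rho(Y\setminus\{a\})$. Hence, before every step, $t$ and $t'$ have the common predecessor $\rho(b)$ in the graph, and the step is an exchange. At the last step $t=b$, all the mass of row $r$ is in columns $a$ and $b$, so $\mu=1$. Column $a$ becomes $e_r$, and $Y\setminus\{a\}$ becomes full. ∎

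**Proposition 8.** *If $E$ is a knot, some game whose outcomes are vertices of $E$ has an infinite run.*

*Proof.* For each team $P$ and each edge of $E_P$, choose a cycle of $E_P$ through this edge. The sum of these cycles is a connected Eulerian multigraph. Let $x_0,x_1,\dots,x_m=x_0$ be an Euler tour. Give the letter $t\in X=\mathbb Z/m\mathbb Z$ the outcome $x_t$ and the coalition $W_t=W(x_{t-1},x_t)$.

Partition $X$ according to the team that contains $W_t$. Each part $Y$ is link-connected, since the tour uses every edge of $E$. The edges of $Y$ form a sum of cycles, so $(x_t)_{t\in Y}$ and $(x_{t-1})_{t\in Y}$ are equal as multisets. Hence there is a permutation $\rho$ with $\rho(Y)=\sigma(Y)$ for all $Y$, and $x_{\rho(t)}=x_t$ for all $t$.

The graph $\Gamma(M_\rho)$ is a disjoint union of cycles, each carrying a single outcome. The $k$-th powers of these cycles are playable, so $M_\rho$ is realisable. By Lemmas 6 and 7, $M_\sigma$ is realisable. Thus some power of the word $1\,2\cdots m$ is playable, which gives an infinite run. The construction only uses leaves with outcomes $x_t$. ∎

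*Proof of Theorem 2.* Proposition 8 gives (1)⇒(2), Proposition 4 gives (2)⇒(3), and (3)⇒(1) is clear.

To decide (2), start with all improvement edges. In each connected component, delete the edges that are not recurrent in that component, and repeat until nothing changes. There are at most $|O|^2$ rounds. An edge that is recurrent in a set is recurrent in every larger set, so no edge of a knot is ever deleted. Conversely, every component remaining at the end is a knot. ∎

**Optimality of the exponent.** With individual updates and acyclic preferences, runs have length linear in $\ell$ for fixed $O$ [10]. Coalitions can be much slower.

**Proposition 9.** *For every $n\ge2$, there are $n$ strict weak orders on $n$ outcomes that satisfy (T) and have the following property. For every $m\ge1$, some game with $2m(n-1)+1$ leaves has a run of $2((m+1)^{n-1}-1)$ updates.*

*Proof.* Let player $j$ rank the outcomes as
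$$x_j\ \prec_j\ x_1\sim_j\dots\sim_j x_{j-1}\ \prec_j\ x_{j+1}\prec_j\dots\prec_j x_n .$$
For $a<b$, we have $W(x_a,x_b)=\{1,\dots,b-1\}$ and $W(x_b,x_a)=\{b\}$. Suppose that there is a knot, and let $x_b$ be its vertex of largest index. Then $\{b\}$ is a team whose edges are exactly those leaving $x_b$. Such edges exist and are not recurrent, a contradiction. So (T) holds.

The game is a path of inner nodes ending in a leaf $x_1$. Each inner node can either *continue* or *exit* to a leaf. From the root, the path is divided into sections $2,\dots,n$, each made of $m$ pairs of consecutive nodes. In a pair of section $b$, the upper node belongs to player $b$ and exits to $x_1$. The lower node belongs to player $1$ and exits to $x_b$.

To $(k_2,\dots,k_n)\in\{0,\dots,m\}^{n-1}$ associate the profile in which exactly the $k_b$ lowest pairs of each section $b$ exit. Its outcome is $x_1$. Let $b$ be least with $k_b<m$. In one update, players of $\{1,\dots,b-1\}$ make all the earlier sections continue, and make the lower node of the next pair of section $b$ exit. The outcome becomes $x_b$. In a second update, player $b$ exits at the upper node of this pair, and the outcome returns to $x_1$. These two updates increment a counter in base $m+1$, which can be done $(m+1)^{n-1}-1$ times. ∎

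## 4 Strict weak orders and forbidden patterns

We now assume that all preferences are strict weak orders. An *upper set* of $V\subseteq O$ is a non-empty proper subset $A$ of $V$ such that some player prefers every element of $A$ to every element of $V\setminus A$. Consider the following patterns, on distinct outcomes:

| Pattern | Outcomes $V$ | Required upper sets of $V$ |
|---|---|---|
| $\Pi_1(a,b,c)$ | $\{a,b,c\}$ | $\{a\},\ \{a,b\},\ \{b\},\ \{b,c\}$ |
| $\Pi_2(a,b,c,d)$ | $\{a,b,c,d\}$ | $\{a\},\ \{a,b\},\ \{a,b,c\},\ \{b,d\}$ |
| $\Pi_3(a,b,c,d)$ | $\{a,b,c,d\}$ | $\{a,b\},\ \{b,c\},\ \{c,d\}$ |

Different upper sets may come from different players. The main pattern is an instance of $\Pi_1(x,z,y)$, and the secondary pattern is an instance of $\Pi_2(z,y,x,w)$. The pattern $\Pi_3$ needs three players, since the upper sets of one player are nested.

**Theorem 10.** *For strict weak orders and any number of players, the following are equivalent:*

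1. *The $\{I,L\}$-Dynamics terminates in all games.*
2. *It terminates in all games with at most four distinct outcomes.*
3. *None of $\Pi_1,\Pi_2,\Pi_3$ occurs.*

*No pattern can be omitted from (3).*

We translate knots into a property of set families (Lemma 11), and then find the minimal families with this property (Lemma 12).

Let $\mathcal A$ be a family of non-empty proper subsets of a finite set $V$ with $|V|\ge2$. The *trace* of a set $A$ on $U\subseteq V$ is $A\cap U$. Two sets are *allied on $U$* if $U$ has a point in both of them and a point in neither. When $U=V$, we simply say *allied*. Nested members of $\mathcal A$ are allied.

Let $\Gamma_{\mathcal A}$ be the graph on $V$ with an edge $x\to y$ whenever some $A\in\mathcal A$ contains $y$ but not $x$. We call $\mathcal A$ *tangled* if it is connected under alliance and $\Gamma_{\mathcal A}$ is strongly connected.

**Lemma 11.** *A tangled family of upper sets of $V$ yields a knot with vertex set $V$. Conversely, if a knot has vertex set $V$, some family of upper sets of $V$ is tangled.*

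*Proof.* Let $\mathcal A$ be tangled, and choose for each $A\in\mathcal A$ a player for whom it is an upper set. The players chosen for two allied sets gain along a common edge of $\Gamma_{\mathcal A}$. So all edges of $\Gamma_{\mathcal A}$ belong to one team, and they form a knot.

Conversely, let $E$ be a knot on $V$. Partition the upper sets of $V$ into *classes*, the connected components under alliance. If $(x,y)$ is an improvement edge within $V$, there are upper sets containing $y$ but not $x$, and they are pairwise allied. So the edge has a well-defined class. Two edges that benefit the same player have the same class, because the upper sets of this player are nested. Hence every edge of $E$ lies on a cycle whose edges all have one class.

Let $\mathcal A$ be the class of such a cycle, and let $K$ be the strongly connected component of $\Gamma_{\mathcal A}$ containing it. We show that $K=V$. Let $V^+$ be the set of points outside $K$ with no edge of $\Gamma_{\mathcal A}$ to $K$. Let $V^-$ be the set of the other points outside $K$; they receive no edge from $K$.

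If $A\in\mathcal A$ separates two points of $K$, then $A$ contains $V^+$ and avoids $V^-$. Each $x\in K$ has an incoming and an outgoing edge within $K$, so some such set contains $x$ and another omits it. Therefore every pair going upwards with respect to the levels $V^-<K<V^+$ is an edge of class $\mathcal A$.

If $K\ne V$, some edge of $E$ has exactly one endpoint in $K$. A one-class cycle through it visits two levels, so it has an upward edge, and its class is $\mathcal A$. This contradicts the maximality of $K$. ∎

**Lemma 12.** *If $\mathcal A$ is tangled, its traces on some set of three or four points include all the sets of one of $\Pi_1,\Pi_2,\Pi_3$.*

*Proof.* We use induction on $|V|$. No family on two points is tangled, so $|V|\ge3$.

*Removing a point.* The absence of an edge in $\Gamma_{\mathcal A}$ is a transitive relation: there is no edge $x\to y$ iff every member containing $y$ contains $x$. Let $K$ be a non-empty proper subset of $V$. We claim that some point outside $K$ has edges both to and from $K$. Otherwise, let $V^+$ be the set of outside points with no edge to $K$. The other outside points receive no edge from $K$, and hence, by transitivity, none from $V^+$. So no edge leaves $V^+$, which forces $V^+=\emptyset$. But then no edge leaves $K$, a contradiction.

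We can thus grow a strongly connected set one point at a time. In particular, there is a point $v$ such that $\Gamma_{\mathcal A}$ is strongly connected on $U=V\setminus\{v\}$. Call a member of $\mathcal A$ *ordinary* if it is neither $\{v\}$ nor $U$. Partition the ordinary members into components under alliance on $U$. If there is only one component, its traces are tangled on $U$, and the induction hypothesis applies. We assume that there are at least two.

*Choosing four sets.* Some member contains $v$ and some member omits it. By connectivity, there are allied members $C\not\ni v$ and $D\ni v$. Choose $p\in C\cap D$ and $q\notin C\cup D$. Both points lie in $U$, so $C$ and $D$ belong to one component $\mathcal T$.

Let $\mathcal T^+$ consist of $\mathcal T$ and the members that are not ordinary. By connectivity, some $A\in\mathcal T^+$ is allied with some $B\notin\mathcal T^+$. They are not allied on $U$, so $v$ lies in both or in neither.

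Complementing all members preserves our hypotheses and exchanges the roles of $C$ and $D$. It also maps each pattern to a renaming of itself, namely $\Pi_1(a,c,b)$, $\Pi_2(d,c,b,a)$ and $\Pi_3(c,d,a,b)$. We may therefore assume that
$$A\cap B=\{v\},\qquad A\cup B\ne V .$$
Put $S=V\setminus B$, a non-empty proper subset of $U$. No member of $\mathcal T$ is allied with $B$ on $U$. Hence the trace on $U$ of each member of $\mathcal T$ is contained in $S$ or contains $S$. In particular, $C$ meets $S$ and omits some point of $B\cap U$.

*Case 1: $D\supseteq S$.* Then $q\in B$, and $q$ lies in none of $A,C,D$. The set $S\setminus A$ is non-empty. If $C$ contains a point $z$ of it, then $C,D,A,B$ give $\Pi_1(z,v,q)$. Otherwise, take $x\in C\cap S\subseteq A$ and $z\in S\setminus A$. Then $C,A,D,B$ give $\Pi_2(x,v,z,q)$.

*Case 2: $D\cap U\subsetneq S$.* Put $Z=S\setminus D\neq\emptyset$. For all $x\in D\cap U$, $y\in B\cap U$ and $z\in Z$, the traces of $D$ and $B$ on $\{x,v,y,z\}$ are $\{x,v\}$ and $\{v,y\}$. Consequently:

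$(*)$ if a member has trace $\{z,x\}$ or $\{y,z\}$ on such a quadruple, then $\Pi_3$ occurs.

If $C$ meets $Z$, apply $(*)$ to $C$, with $x=p$ and $y\notin C$. We may thus assume that $C$ avoids $Z$. Then $C\subseteq S$, and so $C\subseteq D\cap U$.

Some member meets $Z$, whereas $D$ does not. By connectivity, some member $Q$ that meets $Z$ is allied with a member that avoids $Z$. So $Q$ also meets $V\setminus Z=B\cup D$. Fix $z\in Q\cap Z$.

If $Q$ contained $B\cup C$, it would omit a point of $U$ and be allied on $U$ with both $B$ and $C$. This is impossible, since $B\notin\mathcal T$. If $Q$ avoids $B\cup C$, it contains a point $x\in D\cap U$, and $(*)$ applies. In the remaining case, we can choose $x\in C$ and $y\in B\cap U$ so that $Q$ contains some but not all of $x,v,y$. There are six possibilities:

| $Q\cap\{x,v,y\}$ | Sets used | Pattern |
|---|---|---|
| $\{x\}$ or $\{y\}$ | $Q,D,B$ | $\Pi_3$, by $(*)$ |
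| $\{v\}$ | $C,D,Q,B$ | $\Pi_1(x,v,y)$ |
| $\{v,y\}$ | $C,D,B,Q$ | $\Pi_1(x,v,z)$ |
| $\{x,y\}$ | $B,D,C,Q$ | $\Pi_1(v,x,z)$ |
| $\{x,v\}$ | $C,D,Q,B$ | $\Pi_2(x,v,z,y)$ |

This completes the induction. ∎

*Proof of Theorem 10.* The implication (1)⇒(2) is trivial.

For (2)⇒(3), we check that each pattern is tangled. In $\Pi_1$ and $\Pi_3$, consecutive sets of the list are allied. In $\Pi_2$, the set $\{a,b\}$ is allied with all the others. The three graphs contain the spanning cycles
$$a\to c\to b\to a,\qquad a\to d\to c\to b\to a,\qquad a\to b\to d\to c\to a,$$
respectively. By Lemma 11 and Proposition 8, an occurrence of a pattern gives an infinite run in a game with at most four outcomes.

For (3)⇒(1), suppose that (1) fails. Theorem 2 gives a knot, and Lemma 11 gives a tangled family of upper sets. A non-empty proper trace of an upper set is again an upper set, so Lemma 12 gives an occurrence of a pattern.

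Finally, take one win/lose player for each set of one pattern, on the outcomes of this pattern. Then neither of the other patterns occurs. Indeed, $\Pi_1$ has too few outcomes and $\Pi_3$ has too few sets. As for $\Pi_2$, it has only two sets of size two, and at most three non-empty proper traces on any triple. ∎

**Layerability.** The proof in [3] that layered preferences satisfy (T) divides the players, within a layer, into two camps. This relies on agreement between players being transitive. There is no difficulty for two players or for linear orders, but in general the implication fails.

**Proposition 13.** *There are four win/lose players on three outcomes whose preferences can be layered and fail (T).*

*Proof.* Let players $1,2,3,4$ have the winning sets $\{a\},\{a,b\},\{b\},\{b,c\}$. Two distinct players agree on some pair only if they are consecutive in this list. Their winning sets are then nested, so they never disagree. Hence the single layer $\{a,b,c\}$ meets the definition. But $\Pi_1$ occurs, so (T) fails. ∎

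As this contradicts a published statement, we add a verification that uses Lemma 5 alone. Let the letters $1,\dots,5$ carry, respectively,
$$(\{1\},a),\quad(\{1,2\},a),\quad(\{2,3\},b),\quad(\{3,4\},b),\quad(\{4\},c).$$
The cyclic word $531\,52\,52\,531\,41\,41$ follows improvement edges with these coalitions, so it is enough to show that it is playable.

By Lemma 5, a word is playable if it becomes playable after reordering blocks that all begin with $3$ or $4$, or that all begin with $2$ or $3$. The same holds after deleting a letter that is followed by a linked letter, since one-letter words are playable. Starting from a rotation of our word, we obtain:

| Word, cut into blocks | Reordered | After deletions |
|---|---|---|
| $3152525\cdot31\cdot41\cdot415$ | $31\cdot3152525\cdot415\cdot41$ | $313152524141$ |
| $31\cdot315\cdot25\cdot24141$ | $315\cdot31\cdot24141\cdot25$ | $3153241425$ |
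| $315\cdot32\cdot41\cdot425$ | $32\cdot315\cdot425\cdot41$ | $32314241$ |
| $3\cdot2\cdot314\cdot241$ | $241\cdot2\cdot314\cdot3$ | $2423$ |

Three more deletions reduce $2423$ to the playable word $3$.

## 5 Existence of Strong Nash Equilibria

We return to arbitrary irreflexive preferences and consider (S). The *knockout game* is played on $O$ by Challenger and Defender. A position consists of a non-empty set $X\subseteq O$ of *live* outcomes and a coalition $C_x$ for each $x\in X$. Initially $X=O$ and all coalitions are empty.

In a round, Challenger proposes a *duel*, which consists of two distinct live outcomes and a player $i$. Defender eliminates one of the two outcomes, and $i$ is added to the coalition of the other. Challenger wins as soon as some eliminated outcome $y$ satisfies
$$C_x\subseteq W(x,y)\qquad\text{for all }x\in X .$$
Defender wins if only one outcome is left and Challenger has not won.

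**Theorem 14.** *For irreflexive preferences, the following are equivalent:*

1. *Every game has an SNE.*
2. *Every game with a binary tree of height less than $|O|$ has an SNE.*
3. *Defender has a winning strategy in the knockout game.*

*These conditions can be decided in polynomial space.*

We say that a game $G$ *blocks* $(x,C)$ if, for every profile $s$, there is a leaf $z$ with $p(z)\ne x$ and $C\cup D_s(z)\subseteq W(x,p(z))$. Blocking is preserved when $C$ shrinks.

Moreover, $G$ blocks $(x,\emptyset)$ iff it has no SNE with outcome $x$. Indeed, if $\langle s\rangle\ne x$, the leaf reached by $s$ satisfies the condition. If $\langle s\rangle=x$, the condition says that $s$ is not an SNE.

**Lemma 15.** *A leaf with outcome $y$ blocks $(x,C)$ iff $y\ne x$ and $C\subseteq W(x,y)$. A game whose root belongs to $i$, with immediate subgames $G_1,\dots,G_k$, blocks $(x,C)$ iff all the $G_j$ block $(x,C)$ or some $G_j$ blocks $(x,C\cup\{i\})$.*

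*Proof.* The first statement is the definition. For the second, consider a profile that selects $G_j$ at the root. Reaching a leaf of another subgame requires an additional change by $i$. The choices in different subgames are independent. So the game fails to block $(x,C)$ iff, for some $j$, the subgame $G_j$ does not block $(x,C)$ and no other subgame blocks $(x,C\cup\{i\})$. In that case $G_j$ does not block $(x,C\cup\{i\})$ either. The statement follows by negation. ∎

*Proof of Theorem 14.* Say that a game blocks a position if it blocks $(x,C_x)$ for all $x\in X$. The games that block the initial position are exactly those without an SNE. The knockout game is finite, so one side has a winning strategy. It suffices to prove the following two claims.

*If Challenger wins from a position, a binary game of height less than $|X|$ blocks it.* We use induction on $|X|$. If Challenger has already won with $y$, take the leaf $y$. Otherwise, let $(x,x',i)$ be a winning duel. The two possible answers give, by induction, two games. One blocks $(x,C_x\cup\{i\})$, the other blocks $(x',C_{x'}\cup\{i\})$, and both block $(u,C_u)$ for all other live $u$. Join them under a root owned by $i$, and apply Lemma 15.

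*If a game $G$ blocks a position, Challenger wins from it.* We use induction on the height of $G$. If $G$ is a leaf $y$, then $y\notin X$ and Challenger has won. Otherwise, let $i$ own the root. Let $Y$ be the set of $x\in X$ such that some immediate subgame blocks $(x,C_x\cup\{i\})$. By Lemma 15, every immediate subgame blocks $(u,C_u)$ for all $u\in X\setminus Y$.

If $Y$ is empty, apply the induction hypothesis to any immediate subgame. If not, Challenger proposes duels within $Y$, always with player $i$, until one outcome $x\in Y$ remains. A subgame that blocks $(x,C_x\cup\{i\})$ then blocks the new position, and the induction hypothesis applies.

Finally, the knockout game has fewer than $|O|$ rounds and positions of polynomial size. Depth-first search solves it in polynomial space. ∎

We do not know whether this complexity bound is optimal.

**Comparison with termination.** With an undirected graph on $O$ having at least one edge, we associate win/lose preferences. The players are the edges, and the player $\{x,x'\}$ wins on all outcomes except $x$ and $x'$. Thus $W(x,y)$ is the set of edges that contain $x$ but not $y$.

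**Proposition 16.** *For the preferences associated with a graph:*

1. *If $V\subseteq O$ induces a bipartite subgraph, every game with outcomes in $V$ has an SNE.*
2. *If the graph has a perfect matching but no independent set of size $|O|/2$, some game has no SNE.*

*Proof.* (1) We describe a strategy for Defender in the knockout game on $V$. Suppose that Challenger proposes a duel $(x,x',i)$ with $i\ne\{x,x'\}$. One of the two outcomes, say $x$, is not an endpoint of $i$, so $i$ belongs to no set $W(x,y)$. Defender keeps $x$ live from then on, and wins.

Until this happens, every duel has $i=\{x,x'\}$, and Defender keeps the endpoint on the left side of a fixed bipartition. Each eliminated outcome $y$ has then lost to a left vertex $x$, which is still live. The player $\{x,y\}$ belongs to $C_x$ but not to $W(x,y)$. So Challenger never wins.

(2) Challenger proposes the duel $(x,x',\{x,x'\})$ for each edge of the matching. Two of the survivors, $u$ and $u'$, are adjacent. Challenger next proposes $(u,u',\{u,u'\})$. Say that $u'$ is eliminated, and let $y$ be its partner in the matching, which was eliminated earlier. For every live $x$, each edge in $C_x$ contains $x$ but not $y$. So Challenger wins. ∎

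**Corollary 17.**

1. *There are three win/lose players on four outcomes whose preferences satisfy (S) but not (T).*
2. *For every $k\ge1$, there are win/lose preferences that fail (S), although every game with at most $k$ distinct outcomes has an SNE.*

*In particular, even for strict weak orders, (S) is not equivalent to the absence of finitely many patterns, each on a finite set of outcomes.*

*Proof.* (1) Take the path with edges $\{a,b\},\{b,c\},\{c,d\}$. It is bipartite, so (S) holds. The winning sets $\{c,d\},\{a,d\},\{a,b\}$ form $\Pi_3(c,d,a,b)$, so (T) fails by Theorem 10.

(2) Take two disjoint cycles of length $2k+1$ joined by an edge, a classical obstruction to the König–Egerváry property [6]. This graph has a perfect matching with $2k+1$ edges, and its independent sets have at most $2k$ vertices. Any $k$ of its vertices induce a forest. Both parts of Proposition 16 apply.

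If a finite list of patterns characterised (S), every failure of (S) would persist on a set of outcomes of bounded size. This contradicts (2). ∎
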